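# How Many Neurons Does a Union of Simple Concepts Need? Tight Bounds for Region Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Johnson and Zhang showed that a ReLU region embedding of dimension $q$ can classify any union of $q$ simple concepts. This paper determines the best bounds that depend on $q$ alone, with arbitrary real weights allowed. For classification, $q$ cannot be lowered even by one. For computing the indicator of the union exactly, the optimal dimension is $\binom{q+1}{\lfloor (q+1)/2\rfloor}$ for every $q\ge2$. Thus inclusion–exclusion can be beaten by a factor of order $\sqrt q$, and no further. For pointwise error $\varepsilon\in[2^{-q},1/3]$, the optimal dimension is $2^{\Theta(\sqrt{q\log(1/\varepsilon)})}$. These three lower bounds use an explicit concept over two words, on regions whose size is polynomial in the bound being proved. In the exact case the region size is therefore exponential in $q$.

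## 1 Introduction

A convolution layer for text maps each region of $m$ words to a feature vector. Johnson and Zhang [8] analyzed such *region embeddings* through *simple concepts*, which prescribe a set of allowed words at each position. Their Proposition 2 computes the indicator of a simple concept with one neuron. Their Proposition 3 adds $q$ such neurons to obtain a function that is positive exactly on a union of $q$ simple concepts. The attraction of this bound is that it depends on neither the vocabulary nor the region size.

Two questions arise.

- **Q1.** Can negative output weights and shared neurons bring the dimension below $q$?
- **Q2.** What dimension is needed if the output must have the right value, and not only the right sign?

Q2 matters for the method of [8], where an embedding is trained to predict its context through a linear top layer. If the context depends on whether the region belongs to a concept, the top layer has to reproduce the indicator of that concept. The sum in Proposition 3 does not do this, because it counts overlaps repeatedly. Inclusion–exclusion does, at a cost of $2^q-1$ neurons.

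We answer both questions in the worst case over vocabularies and region sizes. The answer to Q1 is no. For $q=2,3,4,5,\dots$, the answer to Q2 is
$$\binom{q+1}{\lfloor (q+1)/2\rfloor}=3,\ 6,\ 10,\ 20,\ \dots$$
Two neurons can compute a whole chain of inclusion–exclusion terms. On long regions, we show that no other kind of sharing lowers the count. We also determine the cost of approximation, up to a constant factor in the exponent.

### 1.1 Preliminary: region embeddings and simple concepts [8]

A region is a sequence $x\in V^m$ over a finite vocabulary $V$. Its *seq-representation* $\mathbf x$ concatenates the one-hot vectors of its words. Its *bow-representation* is its bag-of-words vector. We use the former unless stated otherwise. A region embedding of dimension $r$, followed by a linear top layer, computes
$$f(x)=v_0+\mathbf v^\top(\mathbf W\mathbf x+\mathbf b)_+=v_0+\sum_{k=1}^r v_k\,(u_k(x))_+ , \tag{1}$$
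where $(u)_+=\max(u,0)$. Each summand is a *neuron*. Our constructions for unions have $v_0=0$, while the lower bounds allow any $v_0$.

A *simple concept* is a product set $C_i=A_{i,1}\times\dots\times A_{i,m}\subseteq V^m$. Let $c_i(x)$ be the number of positions $j$ with $x_j\notin A_{i,j}$. This is a linear function of $\mathbf x$ with values in $\{0,\dots,m\}$.

Write $I(\cdot)$ for an indicator, $z_i=I(x\in C_i)$, and $[q]=\{1,\dots,q\}$. For $T\subseteq[q]$, the product
$$z_T=\prod_{i\in T}z_i=\Big(1-\sum_{i\in T}c_i\Big)_+ \tag{2}$$
costs one neuron. For $C=C_1\cup\dots\cup C_q$, inclusion–exclusion gives
$$I(x\in C)=\sum_{\emptyset\ne T\subseteq[q]}(-1)^{|T|+1}z_T. \tag{3}$$

## 2 Optimal dimension for unions of simple concepts

**Definition 1.** A function $f$ *classifies* $C$ if $f(x)>0$ exactly when $x\in C$. It *$\varepsilon$-approximates* $C$ if $|f(x)-I(x\in C)|\le\varepsilon$ for all $x$. It *computes* $C$ if this holds with $\varepsilon=0$. For each task, the *optimal dimension* is the least $r$ that suffices in (1) for every $V$, every $m$, and every union of $q$ simple concepts.

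Table 1 summarizes the results. Formal statements and proofs are in the appendices.

| Task | Optimal dimension | Region size in the lower bound | Statement |
|---|---|---|---|
| classify | $q$ | $16q^6$ | Theorem 3 |
| $\varepsilon$-approximate, $2^{-q}\le\varepsilon\le\frac13$ | $2^{\Theta(\sqrt{q\log(1/\varepsilon)})}$ | $2^{O(\sqrt{q\log(1/\varepsilon)})}$ | Theorem 4 |
| compute | $\binom{q+1}{\lfloor (q+1)/2\rfloor}$ | $49q^32^{9q}$ | Theorems 1 and 2 |

*Table 1: Results for $q\ge2$. Weights are arbitrary real numbers.*

The same example gives all three lower bounds.

**Definition 2.** Let $V=\{0,1\}$, and split $m=qn$ positions into blocks $B_1,\dots,B_q$ of size $n$. Let $C_i$ be the simple concept "the word 1 is absent from $B_i$", and let $U_{q,n}=C_1\cup\dots\cup C_q$.

Several ingredients come from earlier work. Kane and Williams [10] used the Littlewood–Offord lemma to simplify threshold gates under random restrictions, and Mukherjee and Basu [13] extended their method to ReLUs. Turning degree lower bounds into size lower bounds by restriction is also a known technique [11, 5]. Our construction uses symmetric chains [3] and the ODD-MAX-BIT threshold function [1]. The upper bound for approximation follows from known facts about polynomials [9, 4, 14, 2], and we include a proof for completeness. What is new is the chain construction for (3), together with the linear-dependence and rank arguments that give exactly matching lower bounds.

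### 2.1 Sharing neurons along chains

Consider a chain of sets $T_0\subset T_1\subset\cdots$ that grows by one element at a time. The sum $z_{T_0}-z_{T_1}+\cdots$ depends only on the parity of the first index at which a term vanishes. It is therefore a single threshold function, and hence a difference of two ReLUs. Partitioning the subsets of $[q]$ into symmetric chains gives the upper bound in the last row of Table 1.

This construction uses weights that grow with $m$. Some growth is necessary: with integer weights bounded independently of $m$, the worst case needs all $2^q-1$ neurons (Proposition 1).

### 2.2 Why further sharing is impossible

The matching lower bound has three steps.

1. *Ranking the blocks.* We choose three test positions in each block. Each neuron ranks the blocks by the size of its test weights.
2. *Isolating one term.* Given $T$, we fill the blocks outside $T$ at random and take a finite difference in the test positions of $T$. This isolates the coefficient of $z_T$. Only neurons that rank $T$ strictly above the other blocks contribute. We show that their test weights outside $T$ must be linearly dependent.
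3. *Counting.* Each neuron contributes only along a chain. The linear dependences then force at least as many neurons as there are sets in the two largest levels of $2^{[q]}$.

## 3 Consequences and comparison

**Two-view embeddings.** Theorem 1 of [8] says that, under a hidden-state assumption, an embedding that determines the distribution of the context retains all label information. Suppose there are only two hidden states, given by membership in a union of $q\ge2$ simple concepts. With a linear or softmax top layer, such an embedding can require dimension exactly $\binom{q+1}{\lfloor (q+1)/2\rfloor}$, on regions of size $2^{O(q)}$ (Corollary 1). So the dimension bound of their Proposition 3 does not carry over to exact context prediction.

**Concepts without fixed positions.** For the bow-representation, it is natural to ask that a word from each of several groups occur somewhere in the region. One such concept with $k$ groups can be classified by $k+1$ neurons. A union of $q$ of them, with $k=16q^2$, can require more than $2^{q-3}$ neurons even for classification. Here the vocabulary and the region size are $2^{O(q)}$ (Proposition 2).

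**Comparison with earlier bounds.** For unrestricted weights, the best earlier lower bound in terms of $q$ that we know of is $\Omega(q)$, for all three tasks. It follows from the bound of Vardi, Reichman, Pitassi and Shamir [15] for set disjointness. Table 1 replaces it by the exact value for two tasks and by the correct order of the exponent for the third. Their bound also covers deep networks and short regions, which ours do not.

A different line of work measures dimension against the input length. Williams [16] proved fixed-polynomial lower bounds against sums of ReLUs for functions in NP. Strong lower bounds for disjointness, which corresponds to $m=2$ here, are sought in [17, 7]. Our bounds are only a small power of the input length, so they do not settle those questions.

## 4 Conclusion

Among bounds that depend only on the number of simple concepts, Proposition 3 of [8] is exactly optimal. For exact computation, the optimal bound is a middle binomial coefficient. For constant error, it is $2^{\Theta(\sqrt q)}$. Our hard regions are much longer than those used in practice, and we have not determined the optimal dimension for fixed $m$.

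## Appendix A. Construction by symmetric chains

Put $t_q=\lfloor q/2\rfloor$ and
$$M_q=\binom q{t_q}+\binom q{t_q+1}=\binom{q+1}{\lfloor (q+1)/2\rfloor}.$$

**Theorem 1.** *For every $V$ and $m$, every union of $q$ simple concepts is computed by (1) with $r\le M_q$ and $v_0=0$.*

*Proof.* Consider a chain $T_0\subset\dots\subset T_\ell$ with $T_j=T_{j-1}\cup\{i_j\}$, and put $S=\sum_{j=0}^\ell(-1)^jz_{T_j}$. Define
$$d_0=\sum_{i\in T_0}c_i,\qquad d_j=c_{i_j}\ \ (1\le j\le\ell),\qquad d_{\ell+1}=1 .$$
For a given region, let $J$ be the first index with $d_J>0$. Then $z_{T_j}=I(j<J)$, so $S=I(J\text{ is odd})$.

Now take the affine function
$$u=\sum_{j=0}^{\ell+1}(-1)^{j+1}(m+1)^{\ell+1-j}d_j .$$
Since $0\le d_j\le m$ for $j\ge1$, the terms with $j>J$ have total absolute value at most $(m+1)^{\ell+1-J}-1$. Thus $u$ is a nonzero integer, and it is positive exactly when $J$ is odd. Hence
$$S=(u)_+-(u-1)_+ .$$
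So a chain costs at most two neurons. A chain with a single member costs one, by (2).

By [3], the subsets of $[q]$ can be partitioned into chains of the above form with $|T_0|+|T_\ell|=q$. Every such chain contains a set of size $t_q$. It contains a set of size $t_q+1$ exactly when it has at least two members. The costs of the chains therefore sum to $M_q$.

Delete $\emptyset$ from its chain, which does not raise the cost. The part of (3) on each remaining chain is $\pm S$, and the theorem follows. ∎

## Appendix B. Lower bounds

Use the blocks of Definition 2. The vector $\mathbf x$ is an affine function of $x\in\{0,1\}^m$, so we may write
$$u_k(x)=\beta_k+\sum_y w_{k,y}x_y .$$
For a set $Z$ of positions, $\mathbf 1_Z$ denotes its indicator vector.

### B.1 Test positions and backgrounds

Fix positive integers $p,L$ with $n\ge rL+p+1$. For each neuron $k$ and block $B_i$, mark $L$ positions of $B_i$ with the largest values of $|w_{k,y}|$. Among the unmarked positions of $B_i$, choose a set $P_i$ of $p$ *test positions* and one further position, the *anchor*. Put $P_T=\bigcup_{i\in T}P_i$ and
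$$s_{k,i}=\max_{y\in P_i}|w_{k,y}|,\qquad \sigma_k(T)=\max_{j\notin T}s_{k,j},\qquad H_k(T)=\{i:s_{k,i}>\sigma_k(T)\}.$$
We set $\sigma_k([q])=0$. Note that $H_k(T)\subseteq T$.

A *$T$-background* is a vector $a\in\{0,1\}^m$ that is 0 on the blocks in $T$, is 0 on all test positions, and is 1 on the anchors of the blocks outside $T$. In a *random* $T$-background, the remaining bits are independent and uniform.

We use Erdős's form of the Littlewood–Offord lemma [6]. If $|\alpha_1|,\dots,|\alpha_L|\ge\sigma>0$ and $\xi$ is uniform on $\{0,1\}^L$, then $\sum_i\alpha_i\xi_i$ lies in any given half-open interval of length $\sigma$ with probability at most $2^{-L}\binom L{\lfloor L/2\rfloor}\le L^{-1/2}$.

**Lemma 1.** *Let $T\subseteq[q]$.*

*(a) Suppose $\sigma_k(T)>0$. For every real $\theta$ and integer $\lambda\ge0$, a random $T$-background $a$ satisfies*
$$\Pr\big[\,|u_k(a)+\theta|\le\lambda\sigma_k(T)\,\big]\le(2\lambda+1)/\sqrt L .$$

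*(b) Suppose $|H_k(T)|\le h$ for all $k$, and $\sqrt L>r\,2^{ph}(2pq+1)$. Then there is a $T$-background $a$ such that, for every $k$, the activation*
$$\chi_k(Z)=I\big(u_k(a+\mathbf 1_Z)>0\big),\qquad Z\subseteq P_{[q]},$$
*depends only on $Z\cap P_{H_k(T)}$.*

*Proof.* (a) Take $j\notin T$ with $s_{k,j}=\sigma_k(T)$. The $L$ positions marked for $k$ in $B_j$ carry random bits, and their weights have absolute value at least $\sigma_k(T)$. Condition on all other bits. Cover the interval by $2\lambda+1$ half-open intervals of length $\sigma_k(T)$, and apply the Littlewood–Offord lemma.

(b) The test positions outside $P_{H_k(T)}$ together change $u_k$ by at most $pq\,\sigma_k(T)$. If $\sigma_k(T)=0$, there is nothing to prove for $k$. Otherwise it suffices that
$$|u_k(a+\mathbf 1_{Z'})|>pq\,\sigma_k(T)\quad\text{for all }Z'\subseteq P_{H_k(T)}.$$
There are at most $r2^{ph}$ such conditions in total. By (a), each fails with probability at most $(2pq+1)/\sqrt L$. So some background satisfies them all. ∎

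### B.2 Exact computation

We treat an arbitrary real function of the $q$ concepts. Suppose that (1) satisfies
$$f=\sum_{T\subseteq[q]}\gamma_Tz_T. \tag{4}$$
For the next lemma, assume $r<2^q$ and $n\ge49q^22^{9q}$, and take $p=3$ and $L=49q^22^{8q}$. Then $n\ge rL+4$ and $\sqrt L>r8^q(6q+1)$. Hence Lemma 1(b) applies to every $T$, with $h=q$.

Call neuron $k$ *attached* to a nonempty set $T$ if $H_k(T)=T$, that is, if $s_{k,i}>\sigma_k(T)$ for all $i\in T$. Let $A(T)$ be the set of neurons attached to $T$.

The sets to which one neuron is attached form a chain. Indeed, if it were attached to $T$ and $T'$, with $i\in T\setminus T'$ and $j\in T'\setminus T$, we would have $s_{k,i}>s_{k,j}>s_{k,i}$.

Let
$$\rho_k(T)=(w_{k,y})_{y\in P_{[q]\setminus T}}$$
be the vector of test weights outside $T$. For $T=[q]$, this is the zero vector of the zero-dimensional space.

**Lemma 2.** *If $T\neq\emptyset$ and $\gamma_T\ne0$, then the family $(\rho_k(T))_{k\in A(T)}$ is linearly dependent. In particular, it is nonempty.*

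*Proof.* Take the background $a$ of Lemma 1(b). Call $Y\subseteq P_T$ *admissible* if $|Y\cap P_i|\ge2$ for every $i\in T$. Define
$$D_Yg(x)=\sum_{Z\subseteq Y}(-1)^{|Z|}g(x+\mathbf 1_Z).$$
We apply $D_Y$, for admissible $Y$, at the points $x=a$ and $x=a+\mathbf 1_{\{y'\}}$ with $y'\in P_{[q]\setminus T}$.

First apply it to the terms $z_S$ of (4).

- If $S\not\subseteq T$, an anchor makes $z_S$ vanish at every point of the sum.
- If $S\subsetneq T$, then $z_S$ does not depend on some position of $Y$, so $D_Yz_S(x)=0$.
- If $S=T$, then $z_T(x+\mathbf 1_Z)=I(Z=\emptyset)$.

Therefore
$$D_Yf(x)=\gamma_T. \tag{5}$$

Next apply it to (1). The constant $v_0$ contributes nothing. Adding $y'$ changes no activation, because $H_k(T)\subseteq T$. So at all the points under consideration,
$$\big(u_k(x+\mathbf 1_Z)\big)_+=\chi_k(Z)\Big(u_k(x)+\sum_{y\in Z}w_{k,y}\Big).$$

Suppose $k\notin A(T)$, and choose $i\in T\setminus H_k(T)$. With the other bits fixed, this expression is affine in the bits of $Y\cap P_i$. There are at least two such bits, so the alternating sum over them is zero. Thus only attached neurons contribute.

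For any $Y\subseteq P_T$, put $E_k(Y)=\sum_{Z\subseteq Y}(-1)^{|Z|}\chi_k(Z)$. The part of this sum with $y\in Z$ equals $E_k(Y)-E_k(Y\setminus\{y\})$. Hence, for admissible $Y$,
$$\gamma_T=\sum_{k\in A(T)}v_k\Big[u_k(x)E_k(Y)+\sum_{y\in Y}w_{k,y}\big(E_k(Y)-E_k(Y\setminus\{y\})\big)\Big]. \tag{6}$$

Subtract (6) at $x=a$ from (6) at $x=a+\mathbf 1_{\{y'\}}$, for each $y'$. This gives
$$\sum_{k\in A(T)}v_kE_k(Y)\,\rho_k(T)=0 .$$
If the family were independent, then $v_kE_k(Y)=0$ for all $k\in A(T)$ and all admissible $Y$. Since $p=3$, both $P_T$ and all the sets $P_T\setminus\{y\}$ are admissible. Equation (6) with $Y=P_T$ would then give $\gamma_T=0$, a contradiction. ∎

**Theorem 2.** *Let $n\ge49q^22^{9q}$, and suppose (1) satisfies (4) for the concepts of Definition 2. Let $N_t$ be the number of sets $T$ of size $t$ with $\gamma_T\neq0$. Then*
$$r\ge N_t+N_{t+1}\qquad(1\le t\le q).$$
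*In particular, for $q\ge2$, the least dimension that computes $U_{q,n}$ is exactly $M_q$.*

*Proof.* We may assume $r<2^q$, so that Lemma 2 applies. Let $\mathcal L$ and $\mathcal U$ be the families of sets with nonzero coefficient and of sizes $t$ and $t+1$, respectively. Each neuron is attached to at most one member of each family.

Call $T\in\mathcal U$ *thin* if $A(T)$ consists of a single neuron $k$, and call that neuron *reserved*. By Lemma 2, $\rho_k(T)=0$.

Give each neuron one unit of charge. A reserved neuron sends its unit to its thin set. An unreserved neuron divides its unit equally among the members of $\mathcal L\cup\mathcal U$ to which it is attached, if there are any. It suffices to show that every member receives at least one unit.

A thin set receives one unit. Any other member of $\mathcal U$ has at least two attached neurons. None of these is reserved, so each sends it at least $1/2$.

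Now let $T\in\mathcal L$. If a reserved neuron $k$ is attached to $T$, then by the chain property its thin set has the form $T\cup\{j_k\}$. The vector $\rho_k(T)$ is nonzero because $s_{k,j_k}>0$. It is supported on $P_{j_k}$ because $\rho_k(T\cup\{j_k\})=0$. Different reserved neurons have different indices $j_k$, so these vectors are independent. By Lemma 2, $A(T)$ must also contain an unreserved neuron.

If $A(T)$ contains at least two unreserved neurons, $T$ receives at least one unit. Suppose it contains exactly one, $k_0$, and suppose $k_0$ is also attached to a member $T\cup\{j_0\}$ of $\mathcal U$. That set is not thin, so $j_0$ differs from every $j_k$. Moreover, $\rho_{k_0}(T)$ is nonzero on $P_{j_0}$, where all the other vectors vanish. The whole family would then be independent, contrary to Lemma 2. So $k_0$ is attached to no member of $\mathcal U$, and it sends its whole unit to $T$.

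This proves $r\ge|\mathcal L|+|\mathcal U|$. For $U_{q,n}$, (3) gives $\gamma_T=\pm1$ for all nonempty $T$. Take $t=t_q\ge1$ and combine with Theorem 1. ∎

**Corollary 1.** *Let $q\ge2$ and $n\ge49q^22^{9q}$. Let $X_1$ have full support on $\{0,1\}^{qn}$, and let the hidden state and the label both equal $h=I(X_1\in U_{q,n})$. Given $X_1$, draw $X_2$ from $\pi_h$, where $\pi_0\ne\pi_1$ are strictly positive distributions on a finite set. Then the least dimension of a region embedding from which an affine or softmax top layer recovers $P(X_2\mid X_1)$ exactly is $M_q$.*

The two views and the label are conditionally independent given $h$, and the matrix $[P(X_1,X_2)]$ has rank 2. So Assumption 1 of [8] holds with two hidden states.

*Proof.* Every conditional probability, and its logarithm, is an affine function of $h$. Hence $M_q$ neurons suffice by Theorem 1.

Conversely, some conditional probability has the form $\alpha+\beta h$ with $\beta\ne0$, and so does some difference of two log-probabilities. The first has the form (1) for an affine top layer, and the second has the form (1) for a softmax top layer. Shift, rescale, and apply Theorem 2. ∎

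**Proposition 1.** *Let $K\ge1$ be an integer, and let $n\ge169q^2K^28^q$. If (1) computes $U_{q,n}$ and the entries of $\mathbf W$ are integers of absolute value at most $K$, then $r\ge2^q-1$.*

*Proof.* Assume $r<2^q$, and take $p=3$ and $L=169q^2K^24^q$. Then $n\ge rL+4$. The $w_{k,y}$ are integers of absolute value at most $2K$, so the test positions change $u_k$ by at most $6qK$.

Fix $T\ne\emptyset$. Since $\sqrt L>r(12qK+1)$, Lemma 1(a) gives a $T$-background $a$ with $|u_k(a)|>6qK$ whenever $\sigma_k(T)>0$. Those neurons are affine in the test bits, so $D_{P_T}$ annihilates them. It also annihilates every neuron with $s_{k,i}=0$ for some $i\in T$.

Identity (5) holds for every $T$-background, so $D_{P_T}f(a)=\pm1$. Some neuron must therefore satisfy $\{i:s_{k,i}>0\}=T$. Different sets $T$ require different neurons. ∎

### B.3 Classification

**Theorem 3.** *If $n\ge16q^5$ and (1) classifies $U_{q,n}$, then $r\ge q$. Hence the optimal dimension for classification is $q$.*

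*Proof.* Suppose $r<q$. Take $p=1$ and $L=16q^4$, so that $n\ge rL+2$. Write $P_i=\{y_i\}$, and consider the $r\times q$ matrix $G=(w_{k,y_i})$.

We show that for each $i$, the row space of $G$ contains a vector $\ell$ with
$$|\ell_i|>\sum_{j\ne i}|\ell_j|. \tag{7}$$
These $q$ vectors form a strictly diagonally dominant matrix, which is nonsingular. That contradicts $r<q$.

Fix $i$. If a row of $G$ satisfies (7), we are done. Otherwise, every $k$ satisfies
$$\sum_j|w_{k,y_j}|\le2q\,\sigma_k(\{i\}).$$
Since $r(4q+1)<4q^2=\sqrt L$, Lemma 1(a) gives an $\{i\}$-background $a$ with $|u_k(a)|>2q\,\sigma_k(\{i\})$ whenever $\sigma_k(\{i\})>0$. The remaining neurons have all test weights zero.

Thus no activation depends on the test bits $\xi\in\{0,1\}^q$. On this background, $f=\alpha+\sum_j\ell_j\xi_j$ for some $\alpha$ and some $\ell$ in the row space of $G$. The region lies in $U_{q,n}$ exactly when $\xi_i=0$. Therefore
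$$\alpha+\sum_{j\ne i}\min(\ell_j,0)\;>\;0\;\ge\;\alpha+\ell_i+\sum_{j\ne i}\max(\ell_j,0),$$
which gives (7).

The matching upper bound is $f=\sum_iz_i$, as in Proposition 3 of [8]. ∎

### B.4 Approximation and concepts without fixed positions

**Lemma 3.** *Let $r\ge1$, $n\ge144q^2r^5+2$ and $h=\lceil\log_2(4r)\rceil$. For at least $3/4$ of the sets $T\subseteq[q]$, there are regions $x(\xi)$, indexed by $\xi\in\{0,1\}^T$, such that:*

- *at $x(\xi)$, we have $z_i=1-\xi_i$ for $i\in T$ and $z_j=0$ for $j\notin T$;*
- *$f(x(\xi))$ is a polynomial of degree at most $h$ in $\xi$.*

*Proof.* Take $p=1$ and $L=144q^2r^4$. For each $k$, order the blocks by decreasing $s_{k,i}$. If $|H_k(T)|\ge h$, the first $h$ blocks in this order all belong to $T$. For uniform $T$, this has probability at most $2^{-h}\le1/(4r)$. So with probability at least $3/4$, we have $|H_k(T)|\le h-1$ for all $k$.

For such $T$, Lemma 1(b) applies, since $r2^{h-1}(2q+1)<12qr^2=\sqrt L$. Obtain $x(\xi)$ from its background by placing $\xi_i$ at the test position of block $i$, for each $i\in T$. Each neuron is then an affine function times a function of at most $h-1$ bits, so it has degree at most $h$. ∎

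Let $\deg_\varepsilon(\mathrm{OR}_q)$ be the least degree of a real polynomial within $\varepsilon$ of OR on $\{0,1\}^q$. We use the known estimate [9, 4]
$$\deg_\varepsilon(\mathrm{OR}_q)=\Theta\big(\sqrt{q\log(1/\varepsilon)}\big),\qquad 2^{-q}\le\varepsilon\le1/3. \tag{8}$$
For smaller $\varepsilon$, the degree is $\Theta(q)$ by monotonicity.

**Theorem 4.** *For $q\ge2$ and $2^{-q}\le\varepsilon\le1/3$, the optimal dimension for $\varepsilon$-approximation is $2^{\Theta(\sqrt{q\log(1/\varepsilon)})}$. The lower bound holds for $U_{q,n}$ with some $n=2^{O(\sqrt{q\log(1/\varepsilon)})}$.*

*Proof. Lower bound.* Put $D=\deg_\varepsilon(\mathrm{OR}_{\lceil q/2\rceil})$ and $n=\max(16q^5,\,144q^22^{5D}+2)$. Suppose $f$ $\varepsilon$-approximates $U_{q,n}$. Then $f-\frac12$ classifies it, so $r\ge2$ by Theorem 3.

If $r\le2^{D-3}$, Lemma 3 applies with $h\le D-1$. At least half of all sets $T$ have $|T|\ge\lceil q/2\rceil$, so one of them satisfies the lemma. This gives an $\varepsilon$-approximation of $\mathrm{OR}_{|T|}$ of degree less than $D$, which is impossible. Hence $\log_2r\ge\max(1,D-3)\ge D/4$, and (8) gives the bound.

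*Upper bound.* By (8) and symmetrization [12], there is a univariate polynomial $\phi$ such that $\phi(z_1+\dots+z_q)$ is within $\varepsilon/2$ of OR. Its degree $d$ satisfies $1\le d\le q$ and $d=O(\sqrt{q\log(1/\varepsilon)})$.

Put $g=\lfloor q/d\rfloor\ge q/(2d)$. Newton interpolation at $0,g,\dots,dg$, where $|\phi|\le2$, gives
$$\phi(s)=\sum_{j=0}^d\delta_j\binom{s/g}{j},\qquad|\delta_j|\le2^{j+1}.$$
Substitute $s=\sum_iz_i$ and expand into monomials $z_T$. The absolute values of the coefficients of $\binom{s/g}j$ sum to at most
$$\frac1{j!}\prod_{i=0}^{j-1}(2d+i)\le8^d .$$
So the corresponding sum $\Lambda$ for $\phi$ is at most $4\cdot16^d$.

Sample $r=\lceil8(q+1)\Lambda^2/\varepsilon^2\rceil$ monomials independently, with probabilities proportional to the absolute values of their coefficients. Average the terms $\pm\Lambda z_T$, using the signs of the coefficients. By Hoeffding's inequality, at any given $z\in\{0,1\}^q$ the average differs from $\phi(\sum_iz_i)$ by more than $\varepsilon/2$ with probability at most $2e^{-(q+1)}<2^{-q}$. So some sample works for all $z$.

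Each monomial is one neuron, by (2). Since $\log_2(1/\varepsilon)\le q$, we have $r=2^{O(\sqrt{q\log(1/\varepsilon)})}$. ∎

A *co-presence concept* with word groups $G_1,\dots,G_k$ consists of the regions that contain a word from each group, at any positions. Let $n_j$ count the words from $G_j$ in the region. Then $1-\sum_j(1-n_j)_+$ classifies the concept, in either representation.

**Proposition 2.** *For $q\ge3$, there is a union of $q$ co-presence concepts, each with $16q^2$ groups, whose classification by (1) requires $r>2^{q-3}$. The vocabulary size and region size are $2^{O(q)}$. The bound holds for both the seq- and the bow-representation.*

*Proof.* Use $Q=16q^3$ blocks $B_{i,j}$, with $i\in[q]$ and $j\in[16q^2]$, each of size $n=144Q^22^{5q}+2$. Give each position $y$ two words of its own, $(y,0)$ and $(y,1)$. Concept $i$ has the groups $G_{i,j}=\{(y,1):y\in B_{i,j}\}$.

Restrict attention to regions whose $y$-th word is $(y,x_y)$ for some bit $x_y$. Both representations are then affine in $x$. The union becomes $\bigvee_i\bigwedge_j(1-z_{i,j})$, where $z_{i,j}$ indicates that $x$ vanishes on $B_{i,j}$.

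The union is not constant, so $r\ge1$. Suppose $r\le2^{q-3}$, and apply Lemma 3 with $Q$ blocks, so that $h\le q-1$. By Hoeffding's inequality, a uniform $T$ contains at least $4q^2$ pairs $(i,j)$ for every $i$, except with probability at most $qe^{-2q^2}<1/2$. Choose such a $T$ that also satisfies Lemma 3. Keep $4q^2$ of the variables $\xi_{i,j}$ for each $i$, and set the others to 1.

We obtain a polynomial of degree at most $q-1$ that is positive exactly where $\mathrm{OR}_q\circ\mathrm{AND}_{4q^2}$ is true. The one-in-a-box theorem of Minsky and Papert [12], after negating inputs and output, states that such a polynomial has degree at least $q$. This is a contradiction. ∎
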